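# Lower Bounds for Weight-Independent, Edge-Variable Integer Programs for Entailment Graphs

Claude

*Autonomous unpublished manuscript*

*Global methods for learning an entailment graph over $n$ predicates use an integer linear program with one binary variable per ordered pair and $\Theta(n^3)$ constraints. We ask how many constraints can be saved if arbitrary linear constraints are allowed and the integer optimum may exceed the true optimum by a factor $g$. We consider programs whose constraints use only the edge variables, hold for every legal graph, and do not depend on the edge weights. For forest-reducible graphs, $\Theta(n^3/g)$ constraints are necessary and sufficient whenever $1\le g\le n^{1/2-\delta}$, for any fixed $\delta>0$. For transitive graphs, every fixed factor below 4 requires $\Omega(n^3)$ constraints, although the factor 4 is attained with no constraints at all.*

## 1. Introduction

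An entailment graph records inference rules between predicates, such as *X purchase Y* $\Rightarrow$ *X acquire Y*. Berant, Alon, Dagan, and Goldberger (2015) learn such graphs by scoring every candidate rule and seeking a graph of maximum total score. In **Max-Trans-Graph** the graph must be transitive. In **Max-Trans-Forest** it must also be **forest reducible**: of any two consequences of a predicate, one entails the other.

They express both problems as Integer Linear Programs (ILPs) with constraints for every triple of predicates. The cubic number of constraints is one of their reasons for turning from ILP solvers to heuristics.

It is not evident that so many constraints are needed, since one inequality can examine many triples. Let $x_{ij}$ indicate the rule $i\Rightarrow j$. For any nonnegative numbers $a_k$, every forest-reducible graph satisfies

$$\sum_{k\ne i,j}a_k\,(x_{ik}-x_{jk}-x_{kj})\le(1-x_{ij})\sum_{k\ne i,j}a_k .$$

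One might hope that a few well-chosen vectors $a$ per pair $(i,j)$ would replace all the triples. Moreover, the scores come from a noisy classifier, so an approximately correct program might be good enough.

In this article we show how far such savings can go. Our bounds apply to every program whose constraints involve only the variables $x_{ij}$, exclude no legal graph, and are fixed before the scores are known. The coefficients may be arbitrary real numbers.

For Max-Trans-Graph, the order of growth cannot be improved. A program with $o(n^3)$ constraints overestimates some optimum by a factor $4-o(1)$, which is asymptotically as bad as having no constraints.

For Max-Trans-Forest there is a trade-off. Keeping about a $1/g$ fraction of the original constraints gives a program that is correct within a factor $g$. Our main result is that no program with this guarantee is smaller by more than a constant factor, for $g\le n^{1/2-\delta}$ and fixed $\delta>0$. In particular, both ILPs of Berant et al. have optimal size in this model, up to constant factors.

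Section 2 reviews earlier work, and Section 3 defines the model and states the theorems. Sections 4 and 5 treat transitive and forest-reducible graphs, respectively. Section 6 discusses what remains open, and Appendix A proves a lemma used in Section 5.

## 2. Background

We first describe work on transitivity constraints and then work on the size of integer programs.

### 2.1 Transitivity Constraints

Berant et al. (2015) prove that Max-Trans-Forest is NP-hard. They shrink the ILP for a given instance by decomposing the graph and by adding constraints only when they are violated. For the related problem of clustering, Miyauchi, Sonobe, and Sukegawa (2018) omit transitivity constraints according to the weights. These reductions depend on the instance and fall outside our model.

Max-Trans-Graph is also known as the preordering problem. Irmai, Moeller, and Andres (2025) show that its optimum is at least a quarter of the total positive weight, because every directed cut is transitive. Their observation is the source of the constant 4 in this article.

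### 2.2 The Size of Integer Programs

Jeroslow (1975) studied the least number of inequalities that separate a set of binary vectors from the other binary vectors. Kaibel and Weltge (2015) extended this notion to **relaxation complexity**, and their work is the closest to ours. Their lower bounds use **hiding sets**: collections of infeasible points, no two of which can violate the same valid inequality. They obtain exponential bounds for tours, and for forests encoded by their tree edges. The latter bound does not apply to forests encoded by their transitive closures.

Averkov, Hojny, and Schymura (2023) strengthened the method by means of graph coloring. General inequalities can be unexpectedly powerful: Averkov, Keil, and Weltge (2026) show that logarithmically many describe the integer points of the standard simplex.

These bounds concern exact formulations. Lower bounds on approximate extended formulations (Braun et al. 2015) concern continuous programs, whereas our variables remain binary. We know of no earlier superquadratic lower bound in our model for either graph class, even for exact programs.

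We build on several known ideas. Section 4 extends the hiding-set argument from pairs to sunflowers, and counts in the manner of Erdős and Rado (1960). Section 5 samples and then discards nodes, as in the alteration method (Alon and Spencer 2016). Appendix A removes a few influential coordinates before applying anti-concentration, a strategy familiar from polynomial threshold functions (Meka, Nguyen, and Vu 2016).

## 3. Approximate Integer Programs

Let $V$ be a set of $n$ nodes. A **graph** $G$ is a set of ordered pairs of distinct nodes, identified with its indicator vector $x$. For a real vector $c$, let $c(G)=\sum_{(i,j)\in G}c_{ij}$, and set $c_{ii}=0$. Consider the following constraints, for distinct $i,j,k$:

$$x_{ij}+x_{jk}-x_{ik}\le 1 \tag{1}$$

$$x_{ij}+x_{ik}-x_{jk}-x_{kj}\le 1 \tag{2}$$

A graph is transitive if it satisfies (1), and is a forest-reducible graph (FRG) if it satisfies both (1) and (2). Given weights $w$, Max-Trans-Graph and Max-Trans-Forest maximize $w(G)$ over these two classes.

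A **relaxation** of a class is a finite list of constraints $c(G)\le b$, each satisfied by every graph in the class. Its **size** is the number of constraints. An equation counts as two, and the conditions $x_{ij}\in\{0,1\}$ are free.

A relaxation **admits** the graphs that satisfy all its constraints. It has **gap at most $g$** if, for every $w$, the maximum weight of an admitted graph is at most $g$ times the maximum weight of a graph in the class.

**Theorem 1**
For every $g<4$ there is an $\varepsilon>0$ such that, for all sufficiently large $n$, every relaxation of the transitive graphs with gap at most $g$ has size at least $\varepsilon n^3$.

The empty relaxation has gap at most 4 by the result of Irmai, Moeller, and Andres (2025), so the condition $g<4$ cannot be weakened.

**Theorem 2**

(a) For every integer $1\le g\le n$, the FRGs have a relaxation of size at most $2n^3/g$ with gap at most $g$.

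(b) For every $\delta\in(0,1/2)$ there is an $\varepsilon>0$ such that, for all sufficiently large $n$ and all $1\le g\le n^{1/2-\delta}$, every relaxation of the FRGs with gap at most $g$ has size at least $\varepsilon n^3/g$. This holds even if the guarantee is required only for weights in $\{-1,0,1\}$.

**Proof of Theorem 2(a)** Split $V$ into $g$ groups of size at most $\lceil n/g\rceil$. Keep (1) and (2) only when $j$ and $k$ lie in the same group. This leaves at most $2n^2(\lceil n/g\rceil-1)\le 2n^3/g$ constraints.

Let $G$ be admitted, and let $G_r$ consist of its edges that end in group $r$. A violation of (1) or (2) by $G_r$ would have $j$ and $k$ in group $r$, so $G$ would violate a retained constraint. Hence $G_1,\dots,G_g$ are FRGs. They partition $G$, so one of them has weight at least $w(G)/g$. ■

## 4. Lower Bound: Transitive Graphs

We derive Theorem 1 from a stronger statement: a subcubic relaxation cannot exclude any fixed acyclic pattern.

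**Proposition 1**
For every acyclic graph $P$ there is an $\varepsilon>0$ such that, for large $n$, every relaxation of the transitive graphs of size at most $\varepsilon n^3$ admits a graph containing $P$ as an induced subgraph.

### 4.1 Hiding a Pattern

We may assume that $P$ has nodes $1,\dots,k$ with $k\ge3$. Write $u\prec v$ if $P$ has a nonempty path from $u$ to $v$. Fix disjoint sets $V_1,\dots,V_k\subseteq V$ of size $N=\lfloor n/k\rfloor$. A **placement** $\phi$ chooses a node $\phi(u)\in V_u$ for every $u$.

The random graph $B_\phi$ contains the image of $P$ under $\phi$. Every unplaced node independently receives one of the following $2k+1$ types, uniformly at random:

1. A **$u$-source** has edges to $\phi(v)$ for all $v\succ u$.
2. A **$u$-sink** has edges from $\phi(v)$ for all $v\prec u$.
3. An **idle** node has no edges.

In addition, every source has an edge to every sink.

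Placements $\phi_1,\dots,\phi_d$ form a **sunflower** if they agree on a set $C$ of at most two coordinates and differ pairwise in every other coordinate. An edge $e=(u,v)$ of $P$ is **outer** if it is not contained in $C$.

For $r\ne s$ and an outer edge $e=(u,v)$, say that $B_{\phi_s}$ is **ready** for $(r,e)$ in the following cases:

- $u\in C$, and $\phi_r(v)$ is a $u$-sink;
- $v\in C$, and $\phi_r(u)$ is a $v$-source;
- $u,v\notin C$, and both $\phi_r(u)$ and $\phi_r(v)$ are idle.

In each case $\phi_r(e)$ is absent from $B_{\phi_s}$. Readiness has probability at least $p=(2k+1)^{-2}$. For fixed $s$ and $e$, these events are independent over $r$.

**Lemma 1**
Delete from $B_{\phi_s}$ the images of all outer edges. Then add edges $\phi_r(e)$ for which $B_{\phi_s}$ is ready, at most one for each $r\ne s$. The result is transitive.

**Proof** Sources have no incoming edges, sinks have no outgoing edges, and each idle node meets at most one edge. Thus the middle node of a two-edge path is placed.

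The placed nodes span at most one edge, and this edge respects $\prec$. The placed out-neighbors of each source are closed upward under $\prec$, and the placed in-neighbors of each sink are closed downward. Finally, every source points to every sink. Hence every two-edge path has its shortcut. ■

Fix a constraint $c(G)\le b$ that holds for all transitive graphs. Let $\mu(\phi)$ be the probability that $B_\phi$ violates it.

**Lemma 2**
For every $\eta\in(0,1]$ there is a $d(\eta)=O_k(\log(3/\eta))$ such that no sunflower consists of $d(\eta)$ placements with $\mu\ge\eta$.

**Proof** Set $q=\lceil2/p\rceil$, $a=32k^2p^{-1}\ln(3/\eta)$, and $d=\lceil4a+2+2k^2q\rceil$. Suppose that such a sunflower exists. Let $B_s$ be $B_{\phi_s}$ conditioned on violating the constraint. Call $s$ **poor** for $r\ne s$ if, for some outer edge $e$, the graph $B_s$ is ready for $(r,e)$ with probability less than $p/2$.

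Fix $s$ and $e$, and suppose that this happens for $z$ indices $r$. By Markov's inequality, with probability at least $1/3$ the graph $B_s$ is ready for at most $3pz/4$ of them. Without the conditioning, Chernoff's inequality bounds the probability of that event by $\exp(-pz/32)$. Therefore $\eta/3\le\exp(-pz/32)$. Summing over $e$, each $s$ is poor for at most $a$ indices.

Discard every $r$ for which more than $d/2$ indices are poor. At most $2a$ indices are discarded. For each remaining $r$, at least $d/2-2a-1\ge k^2q$ other remaining indices are not poor for it. Assign $q$ of these as **hosts** to each outer edge $e$, using disjoint sets of hosts for different edges of the same $r$.

For each remaining $s$, form a graph $F_s$ from $B_s$ as follows. First delete the images of the outer edges. Then, whenever $s$ hosts $(r,e)$ and $B_s$ is ready for it, add $\phi_r(e)$ at random, so that the overall probability of adding it is exactly $1/q$. This is possible because $1/q\le p/2$.

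By Lemma 1, every $F_s$ is transitive. Each deleted edge is added back once in expectation, so

$$\sum_s\mathbb E\,c(F_s)=\sum_s\mathbb E\,c(B_s),$$

where $s$ ranges over the remaining indices. Every term on the left is at most $b$, and every term on the right exceeds $b$. This is a contradiction. ■

**Proof of Proposition 1** We count the placements with $\mu\ge\eta$. Fix the values of at most two coordinates. Among the counted placements with these values, take a maximal family whose members differ pairwise in all other coordinates. By Lemma 2, it has fewer than $d(\eta)$ members.

By maximality, every counted placement with these values agrees with a member of the family in some further coordinate. There are at most $k\,d(\eta)$ choices for that coordinate and its value. Applying this argument three times bounds the count by $(k\,d(\eta))^3N^{k-3}$.

For a uniformly random $\phi$, the probability that $B_\phi$ violates the constraint is therefore

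$$\int_0^1\Pr[\mu(\phi)\ge\eta]\,\mathrm d\eta\le N^{-3}\int_0^1(k\,d(\eta))^3\,\mathrm d\eta=O_k(n^{-3}).$$

For small $\varepsilon$, a union bound over $\varepsilon n^3$ constraints shows that some outcome $B_\phi$ is admitted. ■

### 4.2 Choosing the Pattern

A **directed cut** consists of the edges that leave a set of nodes. For every $\beta>0$, the following objects exist:

- a nonempty acyclic graph $P_0$ in which every directed cut contains at most a $1/4+\beta$ fraction of the edges (Alon et al. 2007);
- an undirected triangle-free $\Delta$-regular graph $\Gamma$ whose nontrivial eigenvalues have absolute value at most $\beta\Delta$ (Alon 1994).

**Proof of Theorem 1** Let $P$ have an edge from $(u,a)$ to $(v,a')$ whenever $(u,v)\in P_0$ and $aa'\in\Gamma$. Then $P$ is acyclic and triangle-free.

Consider a node set that contains a fraction $p_u$ of the nodes $(u,\cdot)$. By the expander mixing lemma, the fraction of edges leaving it is at most $\beta$ plus the average of $p_u(1-p_v)$ over $(u,v)\in P_0$. This average is the expected fraction of edges in a random directed cut of $P_0$. Hence every directed cut of $P$ has at most $(1/4+2\beta)|P|$ edges.

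A transitive subgraph of $P$ has no two-edge path, so it lies in a directed cut and obeys the same bound.

Take an admitted graph with an induced copy of $P$, as given by Proposition 1. Assign weight 1 to the edges of the copy, weight $-|P|$ to the other ordered pairs within the copy, and weight 0 elsewhere. The admitted graph has weight $|P|$, while no transitive graph has weight above $(1/4+2\beta)|P|$. Choosing $\beta$ with $g(1/4+2\beta)<1$ completes the proof. ■

## 5. Lower Bound: Forest-Reducible Graphs

A **fan of order $f$** consists of a node $i$ and $f$ out-neighbors of $i$ with no edges among them. It corresponds to a predicate with $f$ unrelated consequences.

**Proposition 2**
For every $\delta\in(0,1/2)$ there is an $\varepsilon>0$ with the following property. For large $n$ and every integer $1\le g\le n^{1/2-\delta}$, every relaxation of the FRGs of size $m\le\varepsilon n^3/g$ admits a graph with a fan of order at least $g/2$.

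**Proof of Theorem 2(b)** Apply Proposition 2 with $\delta/2$ in place of $\delta$ and $\lfloor2g\rfloor+1\le3g$ in place of $g$. A relaxation of size at most $\varepsilon n^3/(3g)$ then admits a graph with a fan of order $f>g$.

Give weight 1 to the edges of the fan, weight $-1$ to all ordered pairs of its $f$ out-neighbors, and weight 0 to all other pairs. The admitted graph has weight $f$. By (2), an FRG with $r$ edges of the fan has weight at most $r-\binom r2\le1$. ■

To prove Proposition 2, we first choose a random background in which each constraint is sensitive to only a few nodes, its **hubs**. We then sample a fan and attach children to its nodes. The children are chosen by inspecting the constraints. Finally, for each constraint, we turn the graph into an FRG without decreasing the left-hand side.

Throughout, $h=\lceil200/\delta\rceil$ and $\varepsilon\le1$. Constants in asymptotic notation depend only on $\delta$. We identify a constraint with its coefficient vector $c$, and write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. An empty maximum is 0.

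### 5.1 The Background

Split $V$ into sets $I$ and $W$ with $|I|=\lfloor n/2\rfloor$. Independently assign each node of $W$ to at most one of the following pools.

| Pool | Probability | Purpose |
|---|---|---|
| $Q$ | $1/512$ | out-neighbors in the fan, and their children |
| $R$ | $1/4$ | spare roots |
| $L$ | $1/4$ | spare leaves |
| $Z_1,\dots,Z_h$ | $\rho=1/(4h)$ each | random cliques |

Let $Z'_\ell$ be a uniformly random subset of $Z_\ell$, independently for each $\ell$. The graph $B_0$ is the union of the cliques on $Z'_1,\dots,Z'_h$, where a clique has edges in both directions.

For a constraint $c$, define three quantities:

- $s_{jk}=c_{jk}+c_{kj}$;
- $\beta_a=\max_{r\in R}c_{ar}^+$, for $a\in Q\cup L$;
- $\sigma\ge0$, the increase in $c(B_0)$ when each clique is replaced by an FRG on $Z_\ell$ that maximizes $c$.

A set $H\subseteq W$ is a **$t$-hub set** for $c$ if $|H|\le300t^5$ and the following conditions hold for some $\theta\ge0$.

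**(H1)** $\sigma\ge h^2\theta$.

**(H2)** The numbers $u_j=\big(\sum_{k\in W\setminus H}s_{jk}^2\big)^{1/2}$, for $j\in W\setminus H$, satisfy $u_j\le\theta$ and $\sum_j u_j^2\le288t^5\theta^2$.

**(H3)** $\displaystyle\sum_{a\in Q}\Big(\max_{j\in W\setminus H}c_{aj}^+-\beta_a\Big)^+\le\sum_{a\in L}\beta_a$.

The first two conditions will pay for joining non-hubs into a clique. The third will pay for detaching their children.

**Lemma 3**
For every real vector $c$ and integer $t\ge2$, a $t$-hub set exists with probability $1-O(t^{-h/10})$.

The proof appears in Appendix A.

Let $\tau_c$ be the least $t\ge2$ for which a $t$-hub set exists, and let $H_c$ be such a set. Since $h/10>40$, we have $\mathbb E|H_c|^3=O(\mathbb E\tau_c^{15})=O(1)$. Also, $\Pr[\tau_c>n^{\delta/5}]=O(n^{-4})$, and $m\le n^3$. We may therefore fix a background in which

$$|Q|\ge n/2000,\qquad \tau_c\le n^{\delta/5}\ \text{ for all }c,\qquad\sum_c|H_c|^3=O(m). \tag{3}$$

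Next we choose the center of the fan. For each $c$ and $j\in H_c$, **select** the $|H_c|$ nodes $i\in I$ with the largest values $c_{ij}$, breaking ties arbitrarily. This is possible because $|H_c|\le300n^\delta\le|I|$.

Let $A_{c,i}$ be the set of hubs $j\in H_c$ for which $i$ is selected. Then $\sum_i|A_{c,i}|=|H_c|^2$, so $\sum_i|A_{c,i}|^2\le|H_c|^3$. By (3), we can fix $i\in I$ such that the sets $A_c=A_{c,i}$ satisfy

$$T:=\sum_c|A_c|^2=O(m/n)=O(\varepsilon n^2/g). \tag{4}$$

### 5.2 Building the Fan

A **test** is a pair $(c,j)$ with $j\in A_c\cap Q$. There are at most $T$ tests. The **list** of a test is a fixed ordering of the nodes $a\in Q\setminus\{j\}$ by nonincreasing $c_{aj}^-$.

Choose $j_1,\dots,j_g$ independently and uniformly from $Q$, and let $J$ be the set of these nodes. Independently color each node of $Q$. It is *forward* with probability $1/3$, is *backward* with probability $1/3$, and has color $r$ with probability $1/(3g)$ for each $r\in\{1,\dots,g\}$.

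The **forward pass** starts with no marked nodes. For $r=1,\dots,g$, step $r$ does the following:

1. Mark $j_r$.
2. For each test $(c,j_r)$, in a fixed order, scan its list. Skip marked nodes and mark every other node visited. Stop when this scan has marked $h$ forward-colored nodes or the list ends. **Offer** the forward-colored nodes marked by the scan to $j_r$.

The **backward pass** is the same, except that it has its own marks, runs through $r=g,\dots,1$, and uses backward-colored nodes.

Discard $j_r$ if it is marked before step $r$ of either pass. Also discard it if $j_r,j_{r'}\in A_c$ for some $c$ and some $r'\ne r$. Let $J'$ be the set of surviving nodes. A node sampled more than once never survives.

For $j_r\in J'$, let $C(j_r)$ consist of the nodes offered to it and the nodes of color $r$ outside $J$. These sets are pairwise disjoint, because a node has one color and is offered at most once. They also avoid $J'$: in either pass, a survivor is not visited before its own step and is skipped afterwards. Define

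$$B=B_0\cup\{(i,j):j\in J'\}\cup\{(a,j):j\in J',\ a\in C(j)\}.$$

This graph has a fan of order $|J'|$.

**Lemma 4**
For small $\varepsilon$ and large $n$, the following hold simultaneously with positive probability.

(a) $|J'|\ge g/2$.

(b) For every constraint $c$, $\ \sum_{\{j,k\}\subseteq J\setminus H_c}|s_{jk}|\le\sigma$.

(c) For every test $(c,j)$ with $j\in J'$, $\ \sum_{k\in J'\setminus\{j\}}c_{kj}^-\le\sum_{a\in C(j)}c_{aj}^-$.

**Proof** We use the following form of Chernoff's inequality. If independent variables in $[0,1]$ have total mean $\nu$, then their sum is at least $h$ with probability at most $(e\nu/h)^h\le\nu^h$.

*Part (a).* Within one pass, reveal the color of a node only when a scan visits it. Each scan then marks at most $3h$ nodes in expectation, given $j_1,\dots,j_g$. A uniformly random node of $Q$ has at most $T/|Q|$ tests in expectation. By (3) and (4), the expected number of marks before step $r$ is at most

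$$g(1+3hT/|Q|)=O(g+\varepsilon n).$$

The set marked before step $r$ is independent of $j_r$. Hence $j_r$ belongs to it with probability $O(g/n+\varepsilon)$.

The other reason for discarding $j_r$ has probability at most $gT/|Q|^2=O(\varepsilon)$. We can thus make the total probability of discarding $j_r$ at most $1/8$. By Markov's inequality, (a) then holds with probability at least $3/4$.

*Part (b).* Fix $c$, and take $\theta$ and $u_j$ from (H2). If $\theta=0$, the sum vanishes. Otherwise, consider

$$\sum_{r:\,j_r\notin H_c}\frac{u_{j_r}}{\theta}\qquad\text{and}\qquad\sum_{r:\,j_r\notin H_c}\frac{|s_{j\,j_r}|}{u_j},$$

the latter for each $j\in W\setminus H_c$ with $u_j>0$. All summands lie in $[0,1]$. By Cauchy–Schwarz and (3), the means are at most

$$\frac{g\sqrt{288\tau_c^5n}}{|Q|}=O(n^{-\delta/2})\qquad\text{and}\qquad\frac{g\sqrt n}{|Q|}=O(n^{-\delta}),$$

respectively. Each sum therefore exceeds $h$ with probability $O(n^{-100})$. With probability $1-o(1)$, none exceeds $h$ for any $c$ and $j$. In that case,

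$$\sum_{\{j,k\}\subseteq J\setminus H_c}|s_{jk}|\le h\sum_{j\in J\setminus H_c}u_j\le h^2\theta\le\sigma .$$

*Part (c).* Cut each list into consecutive segments of length $\lceil\sqrt n\rceil$, the last of which may be incomplete. A segment contains more than $h$ nodes of $J$ with probability $O(n^{-\delta h})$. A complete segment contains at least $n^\delta/3$ nodes of color $r$ in expectation, and so contains fewer than $3h$ with probability $e^{-\Omega(n^\delta)}$. With probability $1-o(1)$, neither event occurs for any test, segment, or $r$.

Consider a test $(c,j)$ with $j=j_r\in J'$. We claim that every prefix of its list contains at least as many nodes of $C(j)$ as of $J'$.

If the prefix contains $z\ge1$ complete segments, it has at most $(z+1)h$ nodes of $J'$ and at least $2zh$ nodes of $C(j)$.

Otherwise the prefix has at most $h$ nodes of $J'$. Suppose that it has one, say $j_{r'}$. If $r'>r$, then $j_{r'}$ is unmarked throughout step $r$ of the forward pass, because it survives. The scan of this list must therefore have offered $h$ nodes to $j$ before reaching $j_{r'}$. If $r'<r$, the backward pass gives the same conclusion. This proves the claim.

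Since $c_{aj}^-$ is nonnegative and nonincreasing along the list, it is a nonnegative combination of indicators of prefixes. Part (c) follows. ■

### 5.3 Satisfying the Constraints

**Proof of Proposition 2** Fix an outcome as in Lemma 4 and a constraint $c(G)\le b$. Let $K=J'\setminus H_c$. By the discarding rule, at most one node of $J'$ lies in $A_c$. Call it $j^*$ if it exists. We modify $B$ in four steps, none of which decreases the value of $c$.

1. Replace each clique of $B_0$ by an FRG on $Z_\ell$ that maximizes $c$, and make $K$ a clique. The net change is nonnegative by Lemma 4(b).

2. Delete every edge $(a,j)$ with $j\in K$ and $a\in C(j)$. Give each such $a$, and each $a\in L$, an edge of coefficient $\beta_a$ into $R$, provided that $\beta_a>0$. The net change is nonnegative by (H3).

3. For each $j\in(J'\cap H_c)\setminus A_c$, replace $(i,j)$ by $(i',j)$, where $i'$ is a node selected for $j$. Since $i$ was not selected, $i'\ne i$ and $c_{i'j}\ge c_{ij}$. Each hub has $|H_c|$ selected nodes, so the nodes $i'$ can be chosen distinct.

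4. If $j^*$ exists, add $(k,j^*)$ for all $k\in K$. Delete every edge $(a,j^*)$ with $a\in C(j^*)$ and $c_{aj^*}<0$. The net change is nonnegative by Lemma 4(c).

Apart from isolated nodes, the resulting graph $F$ consists of the following node-disjoint pieces:

- the FRGs on $Z_1,\dots,Z_h$;
- stars directed toward nodes of $R$ or toward the hubs treated in step 3;
- one piece in which $i$ points to every node of the clique $K$ and, if $j^*$ exists, $i$, all of $K$, and some leaves point to $j^*$.

Each piece satisfies (1) and (2), so $F$ is an FRG. Hence $c(B)\le c(F)\le b$. This holds for every constraint, so $B$ is admitted. Its fan has order at least $g/2$ by Lemma 4(a). ■

## 6. Conclusions

We have studied weight-independent relaxations in the edge variables. In this model, the cubic size of the ILPs of Berant et al. (2015) is unavoidable. For transitive graphs it remains so for every fixed gap below 4. For forest-reducible graphs, accepting a gap $g\le n^{1/2-\delta}$ saves a factor $\Theta(g)$. Combining constraints gains only a constant factor over simply omitting them.

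Three questions are left open. First, we do not know the optimal size when $g$ is of order $\sqrt n$ or larger. Second, our proofs do not cover auxiliary variables, which can shrink integer programs considerably (Kaibel and Weltge 2015). Third, they do not cover constraints chosen after seeing the weights, as in the decomposition and cutting-plane methods of Berant et al. Our results show that any exact subcubic ILP must use one of these last two resources.

## Appendix A. Every Constraint Has Few Hubs

In this appendix we prove Lemma 3. We use two facts about a multilinear polynomial $f$ of degree at most 2 in independent uniform signs.

- **Bonami's inequality** (O'Donnell 2014, Chapter 9): $\mathbb Ef^4\le81(\mathbb Ef^2)^2$.
- **Anti-concentration** (Meka, Nguyen, and Vu 2016, Theorem 1.6): Suppose that $f$ has $r$ quadratic monomials on disjoint pairs of variables, each with coefficient at least $\alpha>0$ in absolute value. Then $f$ lies in any given interval of length $\alpha$ with probability $O(r^{-1/10})$.

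Conditions (H2) and (H3) are preserved when $H$ grows. We construct a set $H_1$ for the former and a set $H_2$ for the latter, both depending only on $c$ and $t$, and take their union.

*Condition (H2).* Let $M_{vw}=s_{vw}^2$ and $M(X,Y)=\sum_{v\in X,\,w\in Y}M_{vw}$. Define $\theta\ge0$ by

$$\theta^2=\max\ \min_{1\le r\le t}M(X_r,Y_r), \tag{5}$$

where the maximum is over pairwise disjoint, possibly empty, sets $X_1,Y_1,\dots,X_t,Y_t\subseteq W$.

We form $H_1$ by deleting nodes in stages. The **degree** of $v$ is the sum of $M_{vw}$ over the remaining nodes $w$.

By (5), the pairs with $M_{vw}>\theta^2$ contain no matching of size $t$. Delete the fewer than $2t$ nodes of a maximal such matching. If $\theta=0$, all remaining entries vanish and (H2) holds. Otherwise rescale $M$, for this part of the proof, so that $\theta=1$. All remaining entries are then at most 1.

Suppose that $t$ nodes $v_1,\dots,v_t$ have degree at least $9t^2$. Put $X_r=\{v_r\}$, and assign each other remaining node to a uniformly random $Y_r$. Each $M(X_r,Y_r)$ has mean at least $8t$ and variance at most its mean. By Chebyshev's inequality, it is at most half its mean with probability at most $1/(2t)$. Some assignment therefore makes all $t$ values exceed 1, contradicting (5). So we can delete fewer than $t$ nodes and leave all degrees below $9t^2$.

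Let $S$ now be the sum of the degrees. Assign each remaining node to one of the $2t$ sets, independently and uniformly. Then $M(X_r,Y_r)$ has mean $\nu=S/(4t^2)$. Two of its terms are positively correlated only if they share their first node or their second node, so its variance is at most $18t^2\nu$.

If $S>288t^5$, then $\nu>72t^3$, and each value is at most $\nu/2$ with probability less than $1/t$. This again contradicts (5). Hence $S\le288t^5$.

Finally, delete the at most $288t^5$ nodes of degree greater than 1. Now (H2) holds, and $|H_1|\le291t^5$.

*Condition (H1).* Assume that $\theta>0$, since otherwise there is nothing to prove. Fix sets attaining (5), and extend them to a partition of $W$ by singletons.

Generate the cliques using independent uniform signs $y_v$, one per node, and $z_{\ell,X}$, one per index $\ell$ and class $X$. For $v\in Z_\ell\cap X$, set $\xi_v=y_vz_{\ell,X}$, and put $v$ in $Z'_\ell$ if $\xi_v=1$. This gives the correct distribution. The value of the $\ell$th clique is

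$$f_\ell=\frac14\sum_{\{v,w\}\subseteq Z_\ell}s_{vw}(1+\xi_v)(1+\xi_w).$$

View $f_\ell$ as a multilinear polynomial in the signs $z_{\ell,X}$. The coefficient of $z_{\ell,X_r}z_{\ell,Y_r}$ is $D_{\ell r}/4$, where

$$D_{\ell r}=\sum_{v\in X_r\cap Z_\ell}\ \sum_{w\in Y_r\cap Z_\ell}s_{vw}y_vy_w .$$

We have $\mathbb ED_{\ell r}^2=\rho^2M(X_r,Y_r)$. Bonami's inequality, applied with the pools fixed, gives $\mathbb ED_{\ell r}^4\le81M(X_r,Y_r)^2$. By the Paley–Zygmund inequality,

$$\Pr\big[\,|D_{\ell r}|\ge\rho\theta/\sqrt2\,\big]\ge\rho^4/324 .$$

For fixed $\ell$, these events are independent over $r$. Thus, with probability $1-he^{-\Omega(t)}$, every $f_\ell$ has $\Omega(t)$ disjoint quadratic monomials with coefficients at least $\rho\theta/6$ in absolute value.

Fix pools and signs $y_v$ for which this holds. The maximum value of an FRG on $Z_\ell$ is now a constant. An interval of length $h^2\theta$ is covered by $O(1)$ intervals of length $\rho\theta/6$. By anti-concentration, $f_\ell$ is therefore within $h^2\theta$ of that maximum with probability $O(t^{-1/10})$.

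The variables $f_1,\dots,f_h$ are conditionally independent, and $\sigma<h^2\theta$ requires all $h$ of these events. Hence (H1) fails with probability $O(t^{-h/10})$.

*Condition (H3).* We will designate at most $2t$ **full** nodes and at most $2t$ **special** nodes of $W$. We will also find numbers $q_a\ge0$ such that

$$c_{aj}^+\le q_a\quad\text{whenever $a$ is not special and $j$ is not full,} \tag{6}$$

and such that, with probability $1-O(e^{-\Omega(t)})$,

$$\sum_{a\in Q}q_a\le\sum_{a\in L}\beta_a. \tag{7}$$

Suppose first that the pairs in $W$ with positive coefficients contain no $t$ node-disjoint pairs. Then fewer than $2t$ nodes meet all of them. Declare these nodes both full and special, and set every $q_a=0$. Both (6) and (7) hold.

Otherwise, for a map $\pi:W\to W$, define the **load** of $j$ as $\sum_{a:\pi(a)=j}c_{aj}^+$. Let

$$\Phi(\lambda)=\max_\pi\sum_{j\in W}\min(\lambda,\operatorname{load}(j)).$$

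This function is continuous and bounded, and $\Phi(\lambda)\ge t\lambda$ for small $\lambda>0$. Choose $\lambda>0$ with $\Phi(\lambda)=t\lambda$, and fix a maximizing $\pi$.

Start with $q_a=c_{a\pi(a)}^+$. For each $j$ of load above $\lambda$, scale down the numbers $q_a$ with $\pi(a)=j$ so that they sum to $\lambda$. Then $\sum_aq_a=t\lambda$. Call $j$ full if its load exceeds $\lambda/2$, and call $a$ special if $q_a\ge\lambda/2$. There are at most $2t$ nodes of each kind.

To prove (6), suppose that $a$ is not special and $j$ is not full. If $j=\pi(a)$, then $c_{aj}^+=q_a$. Otherwise, redirecting $a$ to $j$ lowers the term of $\pi(a)$ by at most $q_a$ and raises the term of $j$ by at least $\min(c_{aj}^+,\lambda/2)$. Maximality gives $\min(c_{aj}^+,\lambda/2)\le q_a<\lambda/2$, which implies (6).

To prove (7), partition $W$ into $X$ and $Y$ so that the numbers $q_a$ with $a\in X$ and $\pi(a)\in Y$ sum to at least $t\lambda/4$. A random partition achieves this in expectation. Now apply Chernoff's inequality three times, always to independent terms in $[0,\lambda]$:

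1. Reveal the pools of $Y$, grouping the terms by $\pi(a)$. The numbers $q_a$ with $a\in X$ and $\pi(a)\in Y\cap R$ sum to at least $t\lambda/32$.
2. Reveal the pools of $X$. Those of the preceding terms with $a\in L$ sum to at least $t\lambda/256$. Each is at most the corresponding $\beta_a$.
3. The sum $\sum_{a\in Q}q_a$ has mean $t\lambda/512$, and it is at most $t\lambda/256$.

Each assertion fails with probability $e^{-\Omega(t)}$, and together they give (7).

Let $H_2$ contain the full nodes and, for each special $a$, the $t$ nodes $j\in W$ with the largest values $c_{aj}^+$. If $|W|<t$, take $H_2=W$, in which case (H3) is trivial. Either way, $|H_2|\le2t+2t^2$.

Except with probability $2t(3/4)^t$, every special node has one of its $t$ chosen nodes in $R$. Special nodes then contribute nothing to the left side of (H3). By (6), every other $a\in Q$ contributes at most $q_a$, so (7) yields (H3).

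Since $|H_1\cup H_2|\le300t^5$, Lemma 3 follows. ■
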